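\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ghurt}{G^{\mathrm{hurt}}}
\newcommand{\Ghelp}{G^{\mathrm{help}}}

\title{Plus-Ones at Stable Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask who is to blame when a guest at a party has nobody to talk to. Guests are the vertices of a finite graph, rank their neighbors independently and uniformly at random, and settle into a stable matching (or a stable partition, if no stable matching exists). For any two guests $a$ and $b$ of degree one, we show that
$$\Pr(\text{the arrival of $a$ leaves $b$ unmatched})=\Pr(\text{the arrival of $b$ leaves $a$ unmatched}).$$
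We deduce that on every graph of bounded degree, the guests more than $r$ steps away from you change whether you are matched with probability exponentially small in $r$. This can fail for independent preferences that are not uniform. We also give an exact formula, in terms of spanning trees, for the probability of being unmatched on any finite graph.
\end{abstract}

\section{Introduction}
Suppose you come to a party as a plus-one, and know nobody except the person who brought you. Across the room is another plus-one. By talking to their host, this stranger may displace someone, who displaces someone else, and so on, until your own host is drawn away and you are left alone. Of course, you might do the same to the stranger. Which of you is more likely to spoil the other's evening?

We study this question in the model of \citet{peng}, with the circular table replaced by an arbitrary finite graph $G$. Each person ranks their neighbors uniformly at random, independently of everyone else, and conversations form a stable matching. When there is no stable matching we use a stable partition, in which some odd rings of people split their time between two neighbors. Either way, the preferences determine who is unmatched. A \textit{plus-one} is a person of degree one. We say that $a$ \textit{hurts} $b$ if $b$ is matched in $G-a$ but not in $G$, and that $a$ \textit{helps} $b$ if $b$ is matched in $G$ but not in $G-a$.

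\begin{theorem}\label{thm:recip}
For any two plus-ones $a$ and $b$ in any finite graph with uniformly random preferences,
\begin{equation}
\Pr(a\text{ hurts }b)=\Pr(b\text{ hurts }a)
\qquad\text{and}\qquad
\Pr(a\text{ helps }b)=\Pr(b\text{ helps }a).
\end{equation}
\end{theorem}

No symmetry of the graph is assumed: your host may know three people and the stranger's host three hundred. The idea of the proof is to connect the two plus-ones so that the influence of $a$ on $b$ feeds back on itself and cannot be resolved. This produces an odd ring, and an odd ring is as likely to run in one direction as in the other.

We next ask how far away the people who decide your evening can be. At a circular table, they are no farther than the nearest pair on each side who prefer each other, which is why the probability of being unmatched converges so quickly to $1/9$ \citep{peng}. In a general graph, such pairs need not cut you off from the rest of the room. The conclusion survives nonetheless. Let $B_r(v)$ be the subgraph induced by the people within distance $r$ of $v$, with the preferences it inherits.

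\begin{theorem}\label{thm:local}
For every $\Delta$ there are $C,c>0$ such that the following holds. Let $G$ be a finite graph of maximum degree at most $\Delta$ with uniformly random preferences, let $v$ be a person, and let $r\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1-Ce^{-cr}$, person $v$ has the same worst stable partner in $G$ as in $B_r(v)$. On this event, $v$ is unmatched in $G$ if and only if $v$ is unmatched in $B_r(v)$.
\item[(ii)] If $G$ is bipartite, then with probability at least $1-Ce^{-cr}$ the preferences on $B_r(v)$ force $v$'s worst stable partner. That is, this partner is the same in every finite bipartite graph with preferences that has the same radius-$r$ ball around $v$, however the rest is chosen.
\end{enumerate}
\end{theorem}

Worst stable partners are defined in Section~\ref{sec:model}. By part (i), every vertex of every infinite graph of bounded degree, such as $\mathbb{Z}^d$, has its own analogue of $1/9$. Its probability of being unmatched converges along any exhaustion by finite induced subgraphs, to a limit that does not depend on the exhaustion. Also, in an $n$-person bipartite market of bounded degree with uniformly random preferences, the exact man-optimal stable matching can be read off from balls of radius $O(\log n)$, with probability at least $1-1/n$.

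Theorem~\ref{thm:recip} is the key to Theorem~\ref{thm:local}. A newcomer sets off a single chain of displacements, and we show that this chain is exponentially unlikely to end far away. But there may be exponentially many people at distance $r$ from you, far too many for a union bound. Theorem~\ref{thm:recip} lets us trade their many chains coming toward you for one chain going away from you.

Finally, we compute the probability of being unmatched. For a graph $H$, let $e(H)$ be its number of edges, $\tau(H)$ its number of spanning trees, and $d_H(u)$ the degree of $u$ in $H$.

\begin{theorem}\label{thm:formula}
In any finite graph $G$ with uniformly random preferences,
\begin{equation}\label{eq:formula}
\Pr(v\text{ is unmatched})=\sum_{H}\frac{(-1)^{e(H)}\,\tau(H)}{\prod_{u\in V(H)\setminus\{v\}}d_H(u)},
\end{equation}
where $H$ ranges over the connected subgraphs of $G$ that contain $v$, not necessarily induced. The one-vertex subgraph contributes $1$.
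\end{theorem}

At a large circular table, the sum tends to $1+4\sum_{k\ge1}k(-1/2)^k=1/9$. We obtain \eqref{eq:formula} from a determinant formula for the entire law of the set of unmatched people.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} describes the effect of a plus-one when preferences are fixed. Sections~\ref{sec:recip}, \ref{sec:local} and~\ref{sec:formula} prove the three theorems in turn. Section~\ref{sec:biased} shows that Theorem~\ref{thm:local} can fail under biased preferences, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}
Our starting point is \citet{peng}, who computes the probability that a given person is unmatched on a cycle, and the probability that nobody is, and suggests considering other graphs.

Exact formulas for random stable matchings go back to the integral of \citet{knuth} for the probability that a fixed matching is stable; \citet{pittel} treats stable partitions. \citet{mertens} sums such integrals with alternating signs to find the probability that a complete graph has a stable matching, and the signed count in Section~\ref{sec:formula} is of the same kind. The work closest to ours is that of \citet{mauras}. He proves that on any bipartite graph with uniformly random preferences, the man-optimal and woman-optimal stable matchings have the same distribution. His main lemma is that a permutation and its inverse are equally likely to be stable. Our reversal of an odd ring is a bijective form of that idea. What we add is a way to encode the effect of one person on another as an odd ring in a modified graph, and the use of the resulting symmetry to prove locality.

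The chain of displacements caused by a newcomer is classical; see \citet{tanhsueh} and \citet{biro} for general graphs. Such chains are a standard tool in markets where the graph itself is random \citep{immorlica,kanoria}. We bound their reach on a fixed graph by a local modification of the kind used in percolation theory.

The locality results we know of for this model either use tree-like neighborhoods or give approximate guarantees. \citet{allman} analyze message passing on trees and apply it to sparse random markets. They also compare a bipartite market with its truncations, as we do to pass from part (i) of Theorem~\ref{thm:local} to part (ii). \citet{aguiar} use correlation decay on Poisson trees to derive a formula of \citet{arnosti} for the unmatched fraction. For arbitrary preferences on bipartite graphs, \citet{floreen} show that exact stability requires looking a linear distance away, while $O(\Delta^2/\varepsilon)$ rounds of proposals leave only an $\varepsilon$ fraction of blocking pairs. \citet{hassidim} and \citet{chang} give further local algorithms for almost stable matchings. Theorem~\ref{thm:local} concerns exact stability, applies to each individual person, and allows any number of short cycles. \citet{lam} study the corresponding question for maximum weight matchings with random edge weights.

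\section{Model}\label{sec:model}
We describe the party, then its equilibria, and then the outcomes we track.

\paragraph{Parties and preferences.}
A party is a finite simple graph $G=(V,E)$. A \textit{profile} gives each person $v$ a strict ranking $\succ_v$ of their neighbors. We place $v$ at the bottom of this ranking to represent being alone. Subgraphs inherit the restricted rankings. Except in Section~\ref{sec:biased}, a random profile is uniform over all profiles, so its restriction to any subgraph is uniform too. The only neighbor of a plus-one is their \textit{host}.

\paragraph{Stability.}
Consider a map $\sigma:V\to V$ such that each $\sigma(v)$ is either $v$ or a neighbor of $v$. We say that $v$ \textit{faces} $\sigma(v)$, and that $v$ is \textit{fixed} if $\sigma(v)=v$. An edge $uv$ is
\begin{enumerate}
\item \textit{used} if $\sigma(u)=v$ or $\sigma(v)=u$, and
\item \textit{tempting} if $v\succeq_u\sigma(u)$ and $u\succeq_v\sigma(v)$.
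\end{enumerate}
We call $\sigma$ \textit{stable} if the tempting edges are exactly the used edges.

If $\sigma$ is an involution, this is the usual definition of a stable matching \citep{gs}, since an unused tempting edge is a blocking pair. A stable permutation is called a \textit{stable partition}. On each of its cycles of length at least three, everyone faces the worse of their two neighbors along the cycle. (Many authors work with $\sigma^{-1}$ instead.) A cycle of odd length at least three is an \textit{odd ring}. We rely on the following theorem; see also \citet{biro}.

\begin{proposition}[\citealp{tan}]\label{prop:tan}
Every profile on a finite graph has a stable partition. All stable partitions of the profile have the same fixed people and the same odd rings.
\end{proposition}

\paragraph{Outcomes.}
A person is \textit{unmatched} if they are fixed by the stable partitions, and \textit{matched} otherwise. When a stable matching exists, these words have their usual meaning. The \textit{worst stable partner} $\omega_G(v)$ is the value of $\sigma(v)$ that $v$ likes least, over all stable partitions $\sigma$ of $G$. Thus $v$ is unmatched if and only if $\omega_G(v)=v$. Both outcomes depend only on the connected component of $v$.

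\section{Analysis of stable partitions}\label{sec:analysis}
Throughout this section the profile is fixed. We will use three classical facts about bipartite graphs, whose sides we call men and women \citep[Chapter~2]{rs}.

\begin{proposition}\label{prop:bip}
In a finite bipartite graph with strict preferences:
\begin{enumerate}
\item[(i)] all stable matchings match the same people;
\item[(ii)] the man-optimal stable matching gives every woman her worst partner among all stable matchings;
\item[(iii)] in the man-optimal stable matching, deleting men makes every woman weakly worse off, and deleting women makes every remaining woman weakly better off.
\end{enumerate}
\end{proposition}

Our first lemma says that a person can turn back toward the one who faces them.

\begin{lemma}\label{lem:turn}
Let $\sigma$ be a stable map, and suppose that exactly one person $x\ne y$ faces $y$. Then the map obtained by setting $\sigma(y)=x$ is stable.
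\end{lemma}

\begin{proof}
Let $z=\sigma(y)$, and assume $z\neq x$. Since $xy$ is tempting, $x\succ_y z$. The change affects only edges at $y$. The edge $xy$ remains used and tempting. If $z\ne y$, then $z$ does not face $y$, so the edge $yz$ becomes neither used nor tempting. Every other edge at $y$ was neither used nor tempting, and stays so because $y$ now faces someone better.
\end{proof}

By turning back every second person, we can split any even cycle of a stable partition into pairs, while keeping $\sigma(v)$ unchanged for one chosen person $v$. In a bipartite graph, $\omega_G(v)$ is therefore attained by a stable matching. For a woman $v$, it is her man-optimal partner.

We now formalize a chain of displacements. A \textit{chain from $a$ to $z$} is a stable map $\sigma$ that acts as
\begin{equation}
a=u_0\rightarrow u_1\rightarrow\cdots\rightarrow u_k=z,\qquad \sigma(z)=z,
\end{equation}
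on distinct people $u_0,\dots,u_k$ with $k\ge1$, and permutes the remaining people among themselves. We call $z$ the \textit{end} of the chain.

\begin{lemma}\label{lem:end}
All chains from a given person $a$ have the same end.
\end{lemma}

\begin{proof}
Form a bipartite graph with a man $v^+$ for each $v\in V$ and a woman $v^-$ for each $v\ne a$. Join $u^+$ to $v^-$ when $uv\in E$, and copy the rankings from $G$. Given a chain $\sigma$ from $a$, match $v^+$ to $\sigma(v)^-$ whenever $v$ is not fixed. This is a matching, since nobody faces $a$ and nobody is faced by two other people.

Each woman $v^-$ does at least as well as $\sigma(v)$. Indeed, if she is matched then the corresponding edge is tempting, and if she is not then $v$ is fixed. A blocking pair $u^+v^-$ would therefore satisfy $v\succ_u\sigma(u)$ and $u\succ_v\sigma(v)$, making $uv$ tempting and unused. So the matching is stable. The end of the chain is the only person $z$ with $z^-$ matched and $z^+$ unmatched. By Proposition~\ref{prop:bip}(i), this person does not depend on $\sigma$.
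\end{proof}

Next we convert influence into odd rings. Let $a$ and $b$ be plus-ones with hosts $u$ and $v$, respectively, where these four people are distinct. We define two new parties.
\begin{itemize}
\item $\Ghurt$ is obtained by adding the edge $ab$, with rankings $b\succ_a u$ and $v\succ_b a$.
\item $\Ghelp$ is obtained by merging $a$ and $b$ into one person $q$, with ranking $v\succ_q u$. Person $q$ takes the place of $a$ in the ranking of $u$, and the place of $b$ in the ranking of $v$.
\end{itemize}

\begin{lemma}\label{lem:ring}
With this notation:
\begin{enumerate}
\item[(i)] $a$ hurts $b$ if and only if $a$ lies on an odd ring of $\Ghurt$;
\item[(ii)] $a$ helps $b$ if and only if $q$ lies on an odd ring of $\Ghelp$;
\item[(iii)] if $a$ hurts or helps $b$, then $G$ has a chain from $a$ to $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:tan} and the splitting of even cycles, a person lies on no odd ring if and only if some stable partition puts them in a cycle of length at most two.

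For (i), consider a stable partition $\sigma$ of $\Ghurt$ with $a$ in a cycle of length at most two. The same then holds for $b$, as a longer cycle through $b$ would contain $a$. If $\sigma(b)\neq v$, then $ab$ is tempting and hence used. So $b$ is paired either with $a$ or with $v$.
\begin{itemize}
\item Stable partitions of $\Ghurt$ that pair $b$ with $a$ correspond exactly to stable partitions of $G-a$ that fix $b$. Indeed, $au$ is not tempting when $a$ faces $b$, and in both parties $bv$ is tempting if and only if $b\succeq_v\sigma(v)$.
\item Stable partitions of $\Ghurt$ that pair $b$ with $v$ correspond exactly to stable partitions of $G$ that do so, because $ab$ is not tempting when $b$ faces $v$.
\end{itemize}
Hence $a$ lies on no odd ring if and only if $b$ is unmatched in $G-a$ or matched in $G$. This says that $a$ does not hurt $b$.

For (ii), there are again two kinds of stable partition with $q$ in a cycle of length at most two.
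\begin{itemize}
\item Those that pair $q$ with $v$ correspond exactly to stable partitions of $G-a$ that pair $b$ with $v$, because $qu$ is not tempting when $q$ faces $v$.
\item Those that fix $q$ or pair $q$ with $u$ correspond exactly to stable partitions of $G$ that fix $b$, with $q$ playing the role of $a$. Indeed, $qv$ is tempting in the first if and only if $bv$ is tempting in the second.
\end{itemize}
Hence $q$ lies on no odd ring if and only if $b$ is matched in $G-a$ or unmatched in $G$. This says that $a$ does not help $b$.

For (iii), take a stable partition containing the odd ring from (i) or (ii). The rankings of $a$ and $q$ force the ring to run as
\[
a\rightarrow u\rightarrow\cdots\rightarrow v\rightarrow b\rightarrow a
\qquad\text{or}\qquad
q\rightarrow u\rightarrow\cdots\rightarrow v\rightarrow q.
\]
In $G$, replace the ring by $a\rightarrow u\rightarrow\cdots\rightarrow v\rightarrow b$, with $b$ fixed. The edges $au$ and $vb$ are used and tempting, and nothing changes for the other edges of $G$. This is a chain from $a$ to $b$.
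\end{proof}

\section{Probability one plus-one affects another}\label{sec:recip}
A small example shows the mechanism. Let $u$ and $v$ be neighbors, let $u$ bring plus-ones $a$ and $a'$, and let $v$ bring $b$. Then
\begin{align*}
a\text{ helps }b&\iff a\succ_u v\succ_u a'\ \text{ and }\ u\succ_v b,\\
b\text{ helps }a&\iff v\succ_u a\succ_u a'\ \text{ and }\ b\succ_v u.
\end{align*}
Both events have probability $1/12$. One becomes the other when each person between $a$ and $b$ exchanges the ranks of their two neighbors along the path. In a general graph, the odd ring tells us which path to use.

\paragraph{Proof of Theorem~\ref{thm:recip}.}
If $a$ and $b$ are adjacent or share a host, an automorphism of $G$ exchanges them and the result follows. So assume that $a$, $b$ and their hosts $u$, $v$ are distinct.

Let $\Omega$ be the set of all profiles on the graph of $\Ghurt$ for which $a$ lies on an odd ring. Here $a$ and $b$ may have any rankings. If $a$ faces $u$ on the ring, their rankings must be $b\succ_a u$ and $v\succ_b a$. By Lemma~\ref{lem:ring}(i), these profiles are in bijection with the profiles of $G$ in which $a$ hurts $b$. If instead $a$ faces $b$, both rankings are reversed. By the same lemma with the roles exchanged, these profiles are in bijection with the profiles of $G$ in which $b$ hurts $a$. It remains to find an involution of $\Omega$ that reverses the ring.

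Given a profile in $\Omega$, let $R$ be the odd ring through $a$, which is well defined by Proposition~\ref{prop:tan}. Let each person on $R$ exchange the positions, in their ranking, of their two neighbors along $R$. Take a stable partition $\sigma$ of the old profile, and let $\sigma'$ agree with $\sigma$ off $R$ and with $\sigma^{-1}$ on $R$. For every person $x$, the position of $\sigma'(x)$ in the new ranking equals the position of $\sigma(x)$ in the old one. An edge that does not run along $R$ keeps its position at both ends, so it is tempting for $\sigma'$ if and only if it was tempting for $\sigma$. The edges along $R$ are still tempting, since everyone on $R$ again faces the worse of their two neighbors along $R$.

Thus $\sigma'$ is stable for the new profile, whose odd ring through $a$ is $R$ reversed. Repeating the operation restores the old profile, so we have the required involution. This proves the first equality. For the second, apply the same involution to the odd ring through $q$ on the graph of $\Ghelp$. Its two directions correspond to the two rankings of $q$, and by Lemma~\ref{lem:ring}(ii) to the events that $a$ helps $b$ and that $b$ helps $a$. \qed

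\medskip
The restriction to plus-ones cannot be dropped. In a star with $k\ge2$ leaves, the center helps a given leaf with probability $1/k$, while a leaf never helps the center.

\section{Probability distant people matter}\label{sec:local}
We first show that a chain is unlikely to end far from where it starts. For $D\geq 2$, put
\[
\Gamma_D=D^D+D^3,\qquad \theta_D=\frac{\Gamma_D}{\Gamma_D+1}<1 .
\]

\begin{lemma}\label{lem:short}
Let $m\ge1$, and suppose that everyone within distance $3m-1$ of $a$ has degree at most $D$. The probability that there is a chain from $a$ ending at distance at least $3m$ from $a$ is at most $\theta_D^{\,m}$.
\end{lemma}

\begin{proof}
Let $A_\ell$ be the set of profiles with a chain from $a$ that ends at distance at least $3\ell$. Fix $1\le \ell\le m$. We construct a map from $A_\ell$ to $A_{\ell-1}\setminus A_\ell$ under which each profile has at most $\Gamma_D$ preimages. This gives $|A_\ell|\le\Gamma_D(|A_{\ell-1}|-|A_\ell|)$, so $|A_\ell|\le\theta_D|A_{\ell-1}|$, and the lemma follows.

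For each profile in $A_\ell$, choose such a chain, with path $u_0,\dots,u_k$. Let $u=u_i$ be the first person on the path at distance $3\ell-2$ from $a$. Then $1\le i\le k-2$. Use Lemma~\ref{lem:turn} to turn back $u_{i+2},u_{i+4},\dots$ in order. The resulting map $\sigma$ is stable. It arranges $u_{i+1},\dots,u_k$ in pairs, except that $u_k$ may remain fixed. Hence it permutes the people outside $\{u_0,\dots,u_i\}$, and $u_{i-1}$ is the only person facing $u$. We now cut the chain near $u$.
\begin{itemize}
\item \textit{Case 1: some neighbor $w$ of $u$ is fixed by $\sigma$.} Choose one and let $u$ face $w$. In the ranking of $u$, move $u_{i-1}$ to first place and $w$ to second place. The edges $u_{i-1}u$ and $uw$ are used and tempting. The other edges at $u$ are neither, because $u$ prefers $w$. We obtain a chain from $a$ to $w$.
\item \textit{Case 2: no neighbor of $u$ is fixed by $\sigma$.} Make $u$ fixed, and let each neighbor $w\neq u_{i-1}$ of $u$ move $u$ below all their other neighbors. The edge $u_{i-1}u$ is used and tempting. Every other edge $uw$ is neither, because $w$ faces a neighbor other than $u$. We obtain a chain from $a$ to $u$.
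\end{itemize}
In both cases, nothing changes for edges that do not contain $u$. The new profile has a chain from $a$ whose end $z$ is at distance $3\ell-3$, $3\ell-2$ or $3\ell-1$. By Lemma~\ref{lem:end}, the new profile determines $z$, and so it lies in $A_{\ell-1}\setminus A_\ell$.

It remains to count preimages. In Case 1, the old profile is recovered from the neighbor $u$ of $z$ and the old positions of the top two people in the new ranking of $u$. This leaves at most $D^3$ possibilities. In Case 2, we have $u=z$, and the old profile is recovered from the old position of $u$ in each neighbor's ranking. This leaves at most $D^D$ possibilities.
\end{proof}

To prove Theorem~\ref{thm:local}, we use plus-ones in two ways. One plus-one at $v$ detects how well $v$ is doing. A crowd of plus-ones keeps the people at distance $r+1$ busy, which cuts $B_r(v)$ off from the rest of the party.

\paragraph{Proof of Theorem~\ref{thm:local}.}
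We begin with (i). Assume $\Delta\ge2$, write $B=B_r(v)$, and let $S$ be the set of people at distance exactly $r+1$ from $v$. If $S$ is empty, then $B$ is the component of $v$ and there is nothing to prove. Otherwise $1\le|S|\le\Delta^{r+1}$.

Let $G_0=G+a$ be obtained by giving $v$ a new plus-one $a$. Let $K=\Delta^{3r+3}$. For $k=1,\dots,K$, obtain $G_k$ from $G_{k-1}$ by giving a new plus-one $b_k$ to a uniformly random member of $S$, independently for each $k$. Draw a uniform profile on $G_K$ and restrict it to the other graphs. Let $X_k$ indicate that $a$ is unmatched in $G_k$, and let $Y$ indicate that $a$ is unmatched in $B+a$.

\medskip\noindent\textit{Step 1: the plus-one $a$ detects the worst stable partner.}
The stable partitions of $G+a$ that fix $a$ correspond exactly to the stable partitions $\sigma$ of $G$ with $\sigma(v)\succ_v a$. So $X_0=1$ if and only if $\omega_G(v)\succ_v a$. Likewise, $Y=1$ if and only if $\omega_B(v)\succ_v a$. If $\omega_G(v)\ne\omega_B(v)$ and $v$ ranks $a$ immediately after the better of the two, then $X_0\ne Y$. Given the profile on $G$, the position of $a$ is uniform over at most $\Delta+1$ places. Therefore
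\begin{equation}\label{eq:step1}
\Pr(\omega_G(v)\ne\omega_B(v))\le(\Delta+1)\Pr(X_0\ne Y).
\end{equation}

\medskip\noindent\textit{Step 2: the full crowd cuts off the ball.}
Suppose that in $G_K$ every member of $S$ ranks one of the new plus-ones first. Pair each member of $S$ with that plus-one, leave the other $b_j$ fixed, and use any stable partition of $G_0-S$ for everyone else. This is a stable partition of $G_K$. Since $B+a$ is a component of $G_0-S$, we get $X_K=Y$.

A given member of $S$ receives $N\sim\mathrm{Binomial}(K,1/|S|)$ new plus-ones. Given $N$, they rank none of these first with probability at most $\Delta/(1+N)$. Since $\E[1/(1+N)]\le|S|/K$, a union bound gives
\begin{equation}\label{eq:step2}
\Pr(X_K\ne Y)\le\frac{\Delta|S|^2}{K}\le\Delta^{-r}.
\end{equation}

\medskip\noindent\textit{Step 3: each member of the crowd has little effect.}
We have $X_k\ne X_{k-1}$ exactly when $b_k$ hurts or helps $a$ in $G_k$. Apply Theorem~\ref{thm:recip} conditionally on the choice of hosts, and then Lemma~\ref{lem:ring}(iii). This gives
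\[
\Pr(X_k\ne X_{k-1})=\Pr(a\text{ hurts or helps }b_k\text{ in }G_k)\le\Pr(G_k\text{ has a chain from }a\text{ to }b_k).
\]
For $j=1,\dots,k$, consider the event that $G_k$ has a chain from $a$ to $b_j$. These $k$ events are equally likely, since $b_1,\dots,b_k$ are exchangeable. They are disjoint by Lemma~\ref{lem:end}. On each of them, a chain from $a$ ends at distance $r+3$ from $a$.

Whichever hosts were chosen, everyone within distance $r+1$ of $a$ has degree at most $\Delta+1$ in $G_k$. With $m=\lceil r/3\rceil$ we have $3m-1\le r+1$, so Lemma~\ref{lem:short} bounds the total probability of the $k$ events by $\theta_{\Delta+1}^{\,r/3}$. Hence
\begin{equation}\label{eq:step3}
\Pr(X_k\ne X_{k-1})\le\frac1k\,\theta_{\Delta+1}^{\,r/3}.
\end{equation}

Summing \eqref{eq:step3} over $k\le K$, and using \eqref{eq:step1} and \eqref{eq:step2}, we find
\begin{equation}\label{eq:rate}
\Pr(\omega_G(v)\ne\omega_B(v))\le(\Delta+1)\Big[\big(1+(3r+3)\ln\Delta\big)\,\theta_{\Delta+1}^{\,r/3}+\Delta^{-r}\Big].
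\end{equation}
This proves (i).

For (ii), we may assume $r\ge2$ by enlarging $C$. By (i) applied at radii $r-1$ and $r$, after enlarging $C$ again, we have
\begin{equation}\label{eq:agree}
\omega_{B_{r-1}(v)}(v)=\omega_{B_r(v)}(v)
\end{equation}
with probability at least $1-Ce^{-cr}$. Let $G'$ be any finite bipartite graph with preferences that has the same radius-$r$ ball around $v$, and call the people on $v$'s side women. Deleting from $G'$ the people at distance $r$ from $v$ leaves $B_{r-1}(v)$ as the component of $v$. Deleting those at distance $r+1$ instead leaves $B_r(v)$. One of these deletions removes only men, and the other removes only women. By Proposition~\ref{prop:bip}(ii) and (iii), $\omega_{G'}(v)$ lies between the two sides of \eqref{eq:agree} in the ranking of $v$. When they agree, it equals their common value. \qed

\section{Probability of being unmatched}\label{sec:formula}
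We now find the law of the set $M$ of matched people. For $F\subseteq E$, let $P_F$ be the $V\times V$ matrix of simple random walk on the edges of $F$. That is, $P_F(u,w)=1/d_F(u)$ if $uw\in F$, and all other entries are zero. Let $Z$ be the diagonal matrix of variables $(z_u)_{u\in V}$.

\begin{proposition}\label{prop:det}
In any finite graph with uniformly random preferences,
\begin{equation}\label{eq:det}
\E\prod_{u\in M}z_u=\sum_{F\subseteq E}(-1)^{|F|}\det(I-ZP_F).
\end{equation}
\end{proposition}

\begin{proof}
Fix a profile. Let $L_F(u,w)=1$ if $w$ is the neighbor that $u$ likes \textit{least} among those joined to $u$ in $F$, and let all other entries be zero. Expanding the determinant,
\[
\det(I-ZL_F)=\sum_\sigma(-1)^{\kappa(\sigma)}\prod_{u:\,\sigma(u)\ne u}z_u .
\]
Here $\kappa(\sigma)$ counts the cycles of length at least two, and the sum is over permutations $\sigma$ with $L_F(u,\sigma(u))=1$ for every $u$ that is not fixed. This condition says precisely that $F$ contains every used edge of $\sigma$ and contains only tempting edges. The sum of $(-1)^{|F|}$ over such sets $F$ is zero unless the used and tempting edges coincide, that is, unless $\sigma$ is stable. Writing $e(\sigma)$ for the number of used edges, and applying Proposition~\ref{prop:tan}, we obtain
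\begin{equation}\label{eq:signed}
\sum_{F\subseteq E}(-1)^{|F|}\det(I-ZL_F)=\chi\prod_{u\in M}z_u,
\qquad
\chi=\sum_{\text{stable partitions }\sigma}(-1)^{\kappa(\sigma)+e(\sigma)}.
\end{equation}

To evaluate $\chi$, set $Z=I$. If $F$ is nonempty, then $L_F$ fixes the indicator vector of the people covered by $F$, so $\det(I-L_F)=0$. The empty set contributes $1$. Hence $\chi=1$ for every profile.

Finally, take expectations in \eqref{eq:signed}. The rows of $L_F$ are independent, the determinant is linear in each row, and $\E L_F=P_F$. This gives \eqref{eq:det}.
\end{proof}

For example, the coefficient of $\prod_{u\in V}z_u$ shows that everybody is matched with probability $\sum_{F}(-1)^{|F|+|V|}\det P_F$.

\paragraph{Proof of Theorem~\ref{thm:formula}.}
In \eqref{eq:det}, set $z_v=0$ and set all other variables to $1$. The left side becomes the probability that $v$ is unmatched. On the right, each determinant factors over the components of $(V,F)$. An isolated person contributes $1$. A component that has an edge and avoids $v$ contributes $0$, since its block of $P_F$ is stochastic. So only the edge sets of connected subgraphs $H$ containing $v$ remain. For such an $H$, the determinant is the minor of $I-P_F$ on $V(H)\setminus\{v\}$. This is the corresponding minor of the Laplacian of $H$, divided by $\prod_{u\in V(H)\setminus\{v\}}d_H(u)$. By the matrix-tree theorem, the Laplacian minor equals $\tau(H)$. \qed

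\medskip
The appendix evaluates the formula for a circular table.

\section{Comparison to biased preferences}\label{sec:biased}
It is tempting to think that Theorem~\ref{thm:local} needs only a little independent randomness in each ranking. That much does suffice for Lemma~\ref{lem:short}, with a different constant, since its proof changes a bounded number of rankings. It does not suffice for the theorem.

Seat the guests on the complete binary tree $T_h$ of depth $h$. The root ranks its two children uniformly. Everyone else, independently, does the following. With probability $15/16$ they rank their parent last and their children uniformly, and otherwise they choose a uniform ranking. Every ranking then has probability at least $1/96$.

\begin{proposition}\label{prop:biased}
For $h\geq1$, the root of $T_h$ is unmatched with probability at most $1/16$ when $h$ is odd, and at least $49/64$ when $h$ is even.
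\end{proposition}

\begin{proof}
Working upward from the leaves, call a person other than the root \textit{available} if they prefer their parent to each of their available children. Then, working downward from the root, let each person not already taken by their parent take their favorite available child, if there is one. The resulting matching is stable. Indeed, an available child who is not taken has a parent with a better partner, and an unavailable child takes someone they prefer to their parent. So the root is unmatched if and only if neither of its children is available.

Let $x_j$ be the probability that a person $j$ levels above the leaves is available. Then $x_0=1$ and
\[
(1-x_j)^2\le x_{j+1}\le(1-x_j)^2+\tfrac1{16}.
\]
By induction, $x_j\ge3/4$ for even $j$ and $x_j\le1/8$ for odd $j$. The root is unmatched with probability $(1-x_{h-1})^2$, which gives the result.
\end{proof}

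Since $T_h$ is the ball of radius $h$ around the root of $T_{h+1}$, the people beyond this ball change whether the root is matched with probability at least $45/64$, however large $h$ is.

\section{Conclusion}\label{sec:conclusion}
Under uniformly random preferences, two plus-ones are equally likely to spoil each other's evening. As a result, at a party of bounded degree, whether you are left alone is almost always settled by the people near you. We leave two questions open. First, the rate $c$ given by \eqref{eq:rate} is only $\Delta^{-O(\Delta)}$, and we do not know the best dependence on $\Delta$. Second, our proof of Theorem~\ref{thm:local}(ii) uses the two sides of a bipartite graph. We do not know whether, on other graphs, distant guests who see everyone's preferences could conspire to decide whether you are left alone.

\appendix
\section{Theorem~\ref{thm:formula} at a circular table}
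Let $G$ be the cycle on $n\ge3$ people. For $1\le k\le n-1$, person $v$ is an endpoint of two paths with $k$ edges, and an interior point of $k-1$ such paths. Together these paths contribute
\[
(-1)^k\left(\frac{2}{2^{k-1}}+\frac{k-1}{2^{k-2}}\right)=4k\left(-\frac12\right)^k
\]
to \eqref{eq:formula}. The whole cycle has $n$ spanning trees and contributes $2n(-1/2)^n$. Since
\[
\sum_{k=1}^{n-1}k\left(-\frac12\right)^k=-\frac29-\left(-\frac12\right)^n\left(\frac{2n}3-\frac29\right),
\]
we obtain
\[
\Pr(v\text{ is unmatched})=1+4\sum_{k=1}^{n-1}k\left(-\frac12\right)^k+2n\left(-\frac12\right)^n
=\frac19-\left(-\frac12\right)^n\left(\frac{2n}3-\frac89\right).
\]
For even $n$, this is Theorem~1 of \citet{peng}. For odd $n$, that theorem has the additional term $2^{1-n}/n$. The term comes from the two profiles in which the whole table is an odd ring. In those profiles Peng leaves out one person at random, whereas we count everyone on the ring as matched.

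\end{document}
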